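# Conformal Prediction on All Communities of a Random Forest at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights of a random forest turn a calibration set into a graph. Amoukou and Brunel (2023) calibrate prediction intervals inside the communities of this graph, and leave the choice of communities to the user. We ask what it costs for one interval to be valid on all of them, with a coverage error of at most $\lambda$ times the conductance. Among procedures with this guarantee there is a uniformly best one, and it is computed by minimum cuts. The unavoidable error in conditional coverage is given, for every graph and sample size, by the ground-state energy of a random-field Ising model. Our procedure satisfies an oracle inequality against every partition of the graph, with exactly this leading term. The price stays bounded away from zero if $\lambda<1$, and vanishes with growing leaves if $\lambda\ge1$. For $\lambda>1$ and forests of shifted grids, the $n^{-1/2}$ accuracy of split conformal prediction is kept above the leaf size $\sqrt n$, $(\log n)^{3/2}$ or $\log n$, in dimension one, two or at least three. Below it, every valid procedure loses that rate.

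## 1 Motivations

Let $(X_i,Y_i)_{i\le n}$ be calibration data and $(X_N,Y_N)$ a test point, with $N=n+1$. A model fitted on other data gives nonconformity scores $V_i=V(X_i,Y_i)$. Split conformal prediction compares $V_N$ with a single quantile of the calibration scores. Its set $C(X_N)$ covers with probability at least $1-\alpha$ under exchangeability, but all of its errors may fall in one region of the feature space.

Amoukou and Brunel (2023) localize this quantile with the weights of a random forest, a method they call LCP-RF. They also read the weights as the transition matrix of a graph on the sample, and calibrate separately on its connected components. When the graph is connected they use communities instead, meaning groups that a random walk seldom leaves. They point out that it is hard to know which community detection algorithm to use.

The choice matters. A graph has many good communities, nested and overlapping, while groupwise calibration protects only the partition it is given. This suggests a question.

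> *Can one prediction set be valid on every community of the forest graph? If so, what is the best such set, and how much accuracy does the requirement cost?*

We measure a region $A$ by its conductance $\Phi(A)$, the probability that one step of the walk leaves it. The requirement is
$$\mathbb P\big(Y_N\notin C(X_N)\mid X_N\in A\big)\le\alpha+\lambda\Phi(A)\qquad\text{for all }A.\tag{1}$$
It includes marginal coverage, since the whole space has conductance zero. It asks nothing of sets with conductance above $(1-\alpha)/\lambda$, so it need not conflict with the impossibility of distribution-free conditional coverage.

## 2 Related works and contributions

Coverage on a fixed partition goes back to Mondrian conformal prediction (Vovk et al., 2005), and Berthier et al. (2026) find the groups by unsupervised learning. Barber et al. (2021) show that coverage on all sets of a given probability is possible only in a trivial way.

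LCP-RF builds on the localized conformal prediction of Guan (2023). The closest earlier guarantee to (1) is that of randomly localized conformal prediction (RLCP; Hore and Barber, 2025), whose error on a set is bounded by a boundary term. Its output is random, and averaging the randomness away doubles the guaranteed miscoverage. Conrad et al. (2026) and Min et al. (2026) bound its conditional error under regularity conditions. We know of no result identifying the best procedure, or the smallest error, under a guarantee of this kind.

Gibbs et al. (2025) conformalize penalized quantile regression and obtain coverage under shifts up to a penalty term. Our procedure solves the dual of such a regression with a graph total variation penalty, the estimator studied by Ye and Madrid Padilla (2021). Its validity is therefore an instance of their principle. What is new is its optimality and the determination of the price.

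The main tool is the greedy algorithm for polymatroids (Edmonds, 1970), here the polymatroid of sources in a network (Megiddo, 1974). Our optimality argument conditions on the unordered sample, as in Hoff (2023). The spectral truncation in Section 5.3 is familiar from graph denoising (Wang et al., 2016). Section 6 uses optimal matching, which García Trillos and Slepčev (2016) applied to graph total variation. In the plane, the same exponent governs the random-field Ising model (Ding and Wirth, 2023).

Our contributions are: (1) an example in which LCP-RF covers about half of an almost isolated community; (2) a procedure that is uniformly best under (1); (3) an exact formula for the price of (1), with a matching oracle inequality; (4) a nonrandomized version with the same coverage bound, and an error bound larger by a logarithmic factor; (5) the critical value $\lambda=1$, and the leaf sizes at which the requirement becomes asymptotically free.

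## 3 Random forest graph

We take the trees to be grown on data independent of the $N$ points, so that the calibration and test points are treated alike. Amoukou and Brunel fit their forest on the calibration scores and pass to an honest forest in their asymptotic analysis. We consider only the honest case.

Let $A_l(x)$ be the leaf of $x$ in tree $l$, and $N_l(x)$ the number of $X_1,\dots,X_N$ in it. The weights (Meinshausen, 2006) and the cut function are
$$W_{ij}=\frac1k\sum_{l=1}^k\frac{\mathbb 1\{X_j\in A_l(X_i)\}}{N_l(X_i)},\qquad \operatorname{cut}(S)=\sum_{i\in S,\ j\notin S}W_{ij}.$$
Sections 4 and 5 use only that $W$ is symmetric, stochastic, and a permutation-equivariant function of the covariates. For a measurable region $A$, put
$$S_A=\{i:X_i\in A\},\qquad \Phi(A)=\mathbb E\operatorname{cut}(S_A)\,/\,\mathbb E|S_A|.$$

**Definition 3.1.** Fix $\alpha\in(0,1)$ and $\lambda\ge0$. A possibly randomized procedure is *$\lambda$-community valid* if (1) holds for every exchangeable law of the $N$ points and every $A$ of positive probability.

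Define the *local ranks* $R_i=\sum_jW_{ij}\mathbb 1\{V_j<V_i\}$. The score $V_i$ is at most its localized $a$-quantile exactly when $R_i<a$. Hence LCP-RF covers the test point exactly when $R_N$ is at most the $\lceil(1-\alpha)N\rceil$-th smallest local rank. One level thus serves the whole graph, and it can be wrong for a community.

**Proposition 3.2.** *For every $\epsilon>0$ there are a forest, an i.i.d. law and a region $A$ of probability $\alpha$ such that, for large $n$, $\Phi(A)\le\epsilon$ and LCP-RF covers with probability at most $1/2+\epsilon$ given $X_N\in A$. Calibrating by connected components does not change this.*

**The random-tree benchmark.** RLCP with forest weights draws one tree and runs smoothed split conformal prediction in the leaf of the test point. If $S$ holds a fraction $p$ of a leaf, the misses in $S$ make up at most a fraction
$$\min(p,\alpha)\le\alpha p+p(1-p)$$
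of that leaf. Summing over leaves and averaging over trees shows that this procedure is $1$-community valid. However, it uses a single leaf. With leaves of $m$ points, its conditional coverage fluctuates on the scale $m^{-1/2}$ even when $V$ is independent of $X$, whatever the number of trees.

## 4 Cut-calibrated conformal prediction

### 4.1 Sharing the miscoverage budget

Give each point a budget $\alpha$, and allow up to $\lambda W_{ij}$ of budget to move along the edge $ij$. Missing a point costs one unit. By max-flow min-cut, the most that can be spent on a set $T\subseteq[N]$ is
$$r(T)=\min_{S\subseteq[N]}\big\{|T\setminus S|+g(S)\big\},\qquad g(S)=\alpha|S|+\lambda\operatorname{cut}(S).\tag{2}$$

From now on $R_i$ denotes either the raw score $V_i$ or the local rank. We call the resulting procedures SPLIT-C and LCP-RF-C. Order the points by decreasing $R_i$, breaking ties with independent uniform variables, and let $T_i$ be the set of points before $i$. Each point in turn takes what is still available:
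$$\varphi_i=r(T_i\cup\{i\})-r(T_i).$$
For a vector $\psi$, write $\psi(S)=\sum_{i\in S}\psi_i$. The following lemma is Edmonds' theorem for our budget.

**Lemma 4.1.** *The function $r$ is submodular, with increments in $[0,1]$. We have $\varphi([N])=\alpha N$, $\varphi(S)\le g(S)$ for all $S$, and $\varphi(T)=r(T)$ for every initial segment $T$ of the order. Every $\psi\in[0,1]^N$ with $\psi(S)\le g(S)$ for all $S$ satisfies $\psi(T)\le r(T)$ for all $T$.*

Let $\varphi_N(v)$ be the value obtained when $V_N$ is replaced by $v$, and let $U$ be an independent uniform variable on $(0,1)$. Our prediction set is
$$\widehat C(X_N)=\{y:\varphi_N(V(X_N,y))<U\}.$$
The nonrandomized set $\widehat C^+$ places all tied points before the test point, and excludes $y$ only if $\varphi_N=1$.

When $\lambda$ is large enough, budget moves freely inside connected components, and we recover the smoothed componentwise calibration of Amoukou and Brunel.

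### 4.2 Coverage on all communities

**Theorem 4.2.** *Let the data be exchangeable. Let $S\subseteq[N]$ be chosen by any permutation-equivariant rule, which may use the responses, with $\mathbb E|S|>0$. Then*
$$\Big|\mathbb P\big(Y_N\notin\widehat C(X_N)\mid N\in S\big)-\alpha\Big|\le\lambda\,\frac{\mathbb E\operatorname{cut}(S)}{\mathbb E|S|}.$$
*In particular, $\widehat C$ has marginal coverage exactly $1-\alpha$, and both $\widehat C$ and $\widehat C^+\supseteq\widehat C$ are $\lambda$-community valid. Each accepts a half-line of scores, possibly empty or full, which can be found with $O(\log n)$ minimum cuts.*

**Remark.** For a kernel density $H(x,\cdot)$ as in RLCP, one may take
$$W_{ij}=\int\frac{H(X_i,u)H(X_j,u)}{\sum_lH(X_l,u)}\,du.$$
For i.i.d. data, concavity of $ab/(a+b)$ gives $\Phi(A)\le\mathbb P(X'\notin A\mid X\in A)$. Here $\tilde X\sim H(X,\cdot)$, and $X'$ is a fresh draw from the law of $X$ given $\tilde X$. So $\widehat C^+$ has a boundary guarantee of the RLCP type, with no randomization and no factor of two.

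### 4.3 A uniformly best procedure

**Theorem 4.3.** *Let $C$ be any $\lambda$-community valid procedure. Under every exchangeable law with almost surely distinct covariates, and for every $t$,*
$$\mathbb P\big(Y_N\in\widehat C(X_N),\ R_N>t\big)\le\mathbb P\big(Y_N\in C(X_N),\ R_N>t\big).$$

No valid procedure excludes large scores more often, at any threshold. For example, take i.i.d. data with nonatomic covariates, a positive conditional density $p$, and $V=1/p(Y\mid X)$. The expected length of any prediction set is then
$$\int_0^\infty\mathbb P\big(Y_N\in C(X_N),\,V_N>t\big)\,dt.$$
So SPLIT-C has the smallest expected length among $\lambda$-community valid procedures, at every sample size.

## 5 Conditional coverage

**Assumption 5.1.** The data are i.i.d., the law of $X$ has no atoms, and each conditional distribution function $F(\cdot\mid x)$ of the score is continuous.

The oracle set is $C^\star(x)=\{y:F(V(x,y)\mid x)\le1-\alpha\}$. We judge a procedure by
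$$\operatorname{err}(C)=\mathbb P\big(Y_N\in C(X_N)\,\triangle\,C^\star(X_N)\big).$$
If $C$ accepts a half-line of scores, this is the mean absolute difference between $1-\alpha$ and its coverage given the calibration data, $X_N$ and the auxiliary randomness. It therefore controls training-conditional and test-conditional coverage together.

### 5.1 The exact price

Let $T^\star$ be the set of points missed by the oracle, and let $\xi_i=\mathbb 1\{i\in T^\star\}-\alpha$. Given the covariates, the $\xi_i$ are independent centered Bernoulli variables with variance $\sigma^2=\alpha(1-\alpha)$. Define
$$\Xi_\lambda(W)=\frac1N\,\mathbb E\Big[\max_{S\subseteq[N]}\big\{\xi(S)-\lambda\operatorname{cut}(S)\big\}\ \Big|\ W\Big].$$
Up to sign, this is the mean ground-state energy per site of the Ising model with couplings $\lambda W$ and random field $\xi$. It does not involve the law of the scores, so it can be simulated from the graph alone.

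For a partition $\mathcal G$ of $[N]$, let $G(i)$ be the group of $i$. Given thresholds $t=(t_G)$, put
$$M(\mathcal G,t)=\{i:R_i>t_{G(i)}\},\qquad\kappa(\mathcal G)=\frac1N\sum_{G\in\mathcal G}\operatorname{cut}(G).$$
These are the misses of a groupwise rule and the probability that the walk changes group in one step.

**Theorem 5.2.** *Suppose Assumption 5.1 holds.*

*(i) Every $\lambda$-community valid procedure has $\operatorname{err}(C)\ge\mathbb E\,\Xi_\lambda$. If its marginal coverage is exactly $1-\alpha$, then $\operatorname{err}(C)\ge2\,\mathbb E\,\Xi_\lambda$.*

*(ii) Cut calibration satisfies*
$$\operatorname{err}(\widehat C)\le2\,\mathbb E\,\Xi_\lambda+\mathbb E\min_{\mathcal G,\,t}\Big\{\frac2N\big|M(\mathcal G,t)\,\triangle\,T^\star\big|+4\lambda\kappa(\mathcal G)\Big\}.$$

The minimum is inside the expectation. The procedure thus competes with the output of every community detection algorithm, even with thresholds chosen in hindsight.

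The trivial partition gives two consequences. If the oracle threshold does not depend on $x$, then SPLIT-C has error exactly $2\,\mathbb E\,\Xi_\lambda$, so (i) is attained for every forest. For a general law,
$$\operatorname{err}(\text{LCP-RF-C})\le2\,\mathbb E\,\Xi_\lambda+2\operatorname{err}(\text{LCP-RF}).$$

### 5.2 Removing the randomization

**Theorem 5.3.** *Suppose Assumption 5.1 holds, and use raw scores. Let a partition $\mathcal G$ and continuous distribution functions $(H_G)$ depend only on the covariates. Write $\Xi_\lambda^\beta$ for $\Xi_\lambda$ with $\alpha$ replaced by $\beta$, and set*
$$\rho=\sup_{\alpha/2\le\beta\le\alpha}\mathbb E\,\Xi^\beta_\lambda+\mathbb E\Big[\frac1N\sum_i\|F(\cdot\mid X_i)-H_{G(i)}\|_\infty+2\lambda\kappa(\mathcal G)\Big].$$
*If $\rho\le1$, then $\operatorname{err}(\widehat C^+)\le16\,\alpha^{-1}\rho\log(e/\rho)$.*

### 5.3 The price in terms of the spectrum

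Let $1=\theta_1\ge\dots\ge\theta_N$ be the eigenvalues of $W$.

**Theorem 5.4.** *(i) For every $\lambda\ge0$,*
$$0\le\Xi_\lambda-\sigma^2(1-\lambda)_+\le\frac\sigma2\sqrt{\frac{\operatorname{tr}W^2}N}.$$
*(ii) Let $\lambda=1+\epsilon>1$, and let $K$ satisfy $\gamma:=1-\theta_{K+1}>0$. Then*
$$\Xi_\lambda\le\frac\sigma2\sqrt{\frac KN}+\frac{\sigma^2}{4\epsilon N}\sum_{j>K}\frac{\theta_j^2}{1-\theta_j}.$$
*If all $W_{ij}\le1/m$, the last term may be replaced by $e^{-\epsilon^2\gamma^2m}/(2\epsilon\gamma^2m)$.*

If every occupied leaf holds at least $m$ points, then $W_{ij}\le1/m$ and $\operatorname{tr}W^2\le N/m$. Part (i) therefore identifies $\lambda=1$ as critical. Below it, no valid procedure approaches the oracle, for any forest and any law satisfying Assumption 5.1. At $\lambda=1$, the error $2\Xi_\lambda$ is already at most the root mean square standard error of the forest's weighted average.

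Above it, the leaf size can drop out of the rate. If the graph has $K$ communities that mix well internally, so that $\gamma$ is bounded below, leaves of logarithmic size give the rate $\sqrt{K/N}$. This is the rate of groupwise calibration with $K$ known groups of equal size.

## 6 Example: forests of shifted grids

In low dimension the forest graph has no spectral gap. We determine its behavior for a standard idealized forest (see Arlot and Genuer, 2014).

Let $X$ be uniform on $[0,1]^d$. A tree is the grid of mesh $h=h_N\le1$, translated by a uniform vector of $[0,h)^d$ and intersected with the cube. Let $W$ be the average weight matrix over translations. A full leaf holds $m=Nh^d$ points on average. Set
$$m_1=\sqrt N,\qquad m_2=(\log N)^{3/2},\qquad m_d=\log N\quad(d\ge3).$$

**Theorem 6.1.** *Fix $d$, $\alpha$ and $\lambda>1$. In probability,*
$$\sqrt N\,\Xi_\lambda(W)\longrightarrow\begin{cases}\sigma/\sqrt{2\pi}&\text{if }m/m_d\to\infty,\\[2pt]\infty&\text{if }m/m_d\to0.\end{cases}$$

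The first limit is the price of marginal coverage alone, obtained by restricting the maximum to $S\in\{\varnothing,[N]\}$. Above $m_d$, all the other constraints together cost nothing to first order. Below $m_d$, Theorem 5.2(i) shows that no valid procedure has error $O(N^{-1/2})$.

For instance, take $d\ge2$, $m=(\log N)^2$ and scores independent of the covariates. The random-tree benchmark has error of order $1/\log N$. With any fixed $\lambda>1$, SPLIT-C has error of order $N^{-1/2}$ on a typical graph, with the same constant as smoothed split conformal prediction.

## 7 Conclusion

The communities of a forest graph need not be detected before calibration. One procedure protects all of them and is uniformly best among those that do. The price of this protection is a single computable quantity of the graph.

Our forests are independent of the calibration scores, and our lower bounds concern procedures valid under all exchangeable laws. Minimum cuts cost more than the usual LCP computation, and we have run no numerical experiments. The exact order of the price for shifted grids at $\lambda=1$ remains open.

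---

# Supplementary Materials

## A Proof of Proposition 3.2: failure of LCP-RF

Let $X$ be uniform on $[0,1]$ and $A=(1-\alpha,1]$. Outside $A$, let $V=X$. On $A$, let $V$ be an independent uniform variable on $[0,1]$. Fix $k\ge2$ and a small $h<\alpha/6$. Tree $l$ cuts at the points of $h(\mathbb Z+l/k)$ lying in $(0,1-\alpha]$.

In each tree the last leaf contains $A$ and an extra length of at most $h$. Hence $\limsup_n\Phi(A)\le h/\alpha$. The leaves of different trees overlap, so the graph is connected with probability tending to one.

By the Glivenko–Cantelli theorem in each leaf, $\max_i|R_i-R(X_i,V_i)|\to0$, where
$$R(x,v)=\frac1k\sum_l\mathbb P\big(V<v\mid X\in A_l(x)\big).$$
For $x\in[h,1-\alpha-h]$, the value $R(x,x)$ is the mean of the fractional parts of $x/h-l/k$. It is therefore at most $b:=\frac12+\frac1{2k}$. For $x\in A$, we have $|R(x,v)-v|\le h/\alpha$. Consequently
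$$\mathbb P\big(R(X,V)\le b\big)\ge1-\alpha-2h+\alpha\Big(\frac12-\frac h\alpha\Big)>1-\alpha.$$
The LCP threshold is thus at most $b+o_P(1)$, and the coverage on $A$ is at most $b+h/\alpha+o(1)$. Take $k$ large and $h$ small. ∎

## B Proofs of Lemma 4.1 and Theorems 4.2 and 4.3

**Proof of Lemma 4.1.** The function $g$ is nonnegative and submodular. Checking one element at a time gives
$$|(T\cup T')\setminus(S\cup S')|+|(T\cap T')\setminus(S\cap S')|\le|T\setminus S|+|T'\setminus S'|.$$
Applying this to minimizers for $T$ and $T'$ proves that $r$ is submodular. Formula (2) shows that its increments lie in $[0,1]$, that $r\le g$, and that $r(\varnothing)=0$ and $r([N])=\alpha N$.

On initial segments the sum of the $\varphi_i$ telescopes. For any $S$, submodularity gives
$$\varphi(S)\le\sum_{i\in S}\big[r((T_i\cap S)\cup\{i\})-r(T_i\cap S)\big]=r(S)\le g(S).$$
Finally, $\psi(T)\le|T\setminus S|+\psi(S)\le|T\setminus S|+g(S)$ for every $S$. ∎

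**Proof of Theorem 4.2.** By exchangeability,
$$\mathbb P\big(Y_N\notin\widehat C(X_N),\,N\in S\big)=\mathbb E\big[\varphi_N\mathbb 1\{N\in S\}\big]=\mathbb E\varphi(S)/N.$$
Lemma 4.1, applied to $S$ and to its complement, gives
$$\big|\varphi(S)-\alpha|S|\big|\le\lambda\operatorname{cut}(S).\tag{3}$$
This proves the coverage bound. Moving tied points before $N$ can only decrease $\varphi_N$, so $\widehat C^+\supseteq\widehat C$.

For both choices of $R$, each difference $R_N-R_j$ is nondecreasing in the candidate $v$. So $T_N$ shrinks as $v$ grows, and $\varphi_N(v)$ is nondecreasing by submodularity. It depends on $v$ only through its position among $V_1,\dots,V_n$, for which there are at most $2n+1$ possibilities.

Bisection therefore needs $O(\log n)$ values of $r$. Each value $r(T)$ is a minimum cut in the network with capacity $1$ from the source to each point of $T$, capacity $\lambda W_{ij}$ between points, and capacity $\alpha$ from each point to the sink. ∎

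**Proof of Theorem 4.3.** Fix $N$ observations with distinct covariates. Let $\psi_i$ be the probability that $C$ misses observation $i$ when it is the test point and the others are presented in uniformly random order.

A uniform permutation of these observations is exchangeable. Applying Definition 3.1 to this law with $A=\{x_i:i\in S\}$ gives $\psi(S)\le g(S)$. By Lemma 4.1, $\psi(T)\le r(T)$ for all $T$.

Under a general exchangeable law, condition on the unordered sample. For every equivariant random set $T$, we obtain
$$\mathbb P\big(Y_N\in C(X_N),\,N\in T\big)\ge\frac1N\,\mathbb E\big[|T|-r(T)\big].\tag{4}$$
The set $T=\{i:R_i>t\}$ is an initial segment, so $\widehat C$ attains equality. ∎

## C Proof of Theorem 5.2: the exact price

By (2),
$$|T^\star|-r(T^\star)=\max_S\{\xi(S)-\lambda\operatorname{cut}(S)\}.$$
For any procedure, $\operatorname{err}(C)$ is the sum of $\mathbb P(Y_N\in C\setminus C^\star)$ and $\mathbb P(Y_N\in C^\star\setminus C)$. For a valid procedure the first is at least $\mathbb E\,\Xi_\lambda$, by (4). The two are equal when the marginal coverage is $1-\alpha$. This proves (i).

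For (ii) we need to know how $\varphi$ treats a set that is an initial segment only within each group.

**Lemma C.1.** *Let $M=M(\mathcal G,t)$. For each group $G$, let $S_G$ be a minimizer in (2) for $T^G=\{i:R_i>t_G\}$, and put $D=\bigcup_G(S_G\cap G)$. Then $\varphi=1$ on $M\setminus D$, $\varphi=0$ on $D\setminus M$, and*
$$\varphi(D)\ge g(D)-2\lambda N\kappa(\mathcal G).$$

*Proof.* Fix $G$, and write $T=T^G$ and $S=S_G$. Since $T$ is an initial segment,
$$r(T)=\varphi(T\setminus S)+\varphi(T\cap S)\le|T\setminus S|+\varphi(S)\le|T\setminus S|+g(S)=r(T).$$
Equality holds throughout. So $\varphi=1$ on $T\setminus S$, $\varphi=0$ on $S\setminus T$, and $\varphi(S)=g(S)$. Intersecting with $G$ gives the first two claims. Moreover,
$$\varphi(S\cap G)\ge g(S)-g(S\setminus G)=g(S\cap G)-2\lambda\sum_{i\in S\cap G,\ j\in S\setminus G}W_{ij}\ge g(S\cap G)-2\lambda\operatorname{cut}(G).$$
Sum over $G$ and use the subadditivity of $g$. ∎

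Define $\operatorname{dist}(T)=|T|+\alpha N-2r(T)$. Adding a point to $T$ changes it by at most one, and
$$\mathbb E\big[\operatorname{dist}(T^\star)\mid X_1,\dots,X_N\big]=2N\,\Xi_\lambda.\tag{5}$$
By the lemma, $\varphi(M)=|M\setminus D|+\varphi(D)\ge r(M)-2\lambda N\kappa(\mathcal G)$. Therefore
$$\|\varphi-\mathbb 1_M\|_1=|M|+\alpha N-2\varphi(M)\le\operatorname{dist}(M)+4\lambda N\kappa(\mathcal G).$$
It follows that, for every $\mathcal G$ and $t$,
$$\|\varphi-\mathbb 1_{T^\star}\|_1\le\operatorname{dist}(T^\star)+2|M\triangle T^\star|+4\lambda N\kappa(\mathcal G).$$
The left side has expectation $N\operatorname{err}(\widehat C)$. Minimize the right side and use (5). ∎

## D Proof of Theorem 5.3: the nonrandomized set

Let $q_i$ be the endpoint of the half-line accepted by $\widehat C^+$ when $i$ is the test point. Given the covariates, $q_i$ is independent of $V_i$. Put
$$c_i=1-F(q_i\mid X_i),\qquad\eta_i=\|F(\cdot\mid X_i)-H_{G(i)}\|_\infty.$$
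Marginal validity gives $\mathbb Ec_i\le\alpha$, so
$$\operatorname{err}(\widehat C^+)\le\frac2N\sum_i\mathbb E(\alpha-c_i)_+.$$

Fix $0<\delta\le\alpha/2$ and let $\beta=\alpha-\delta$. Choose $t_G$ with $H_G(t_G)=1-\beta$, and take $M,D$ from Lemma C.1. Let $T^\beta=\{i:F(V_i\mid X_i)>1-\beta\}$. The lemma gives $g(D)-2\lambda N\kappa(\mathcal G)\le|D\cap M|$. Hence
$$\delta|D|\le\big[|D\cap T^\beta|-\beta|D|-\lambda\operatorname{cut}(D)\big]+|M\setminus T^\beta|+2\lambda N\kappa(\mathcal G).$$
Given the covariates, $i\in M\setminus T^\beta$ has probability at most $\eta_i$. Thus $\mathbb E|D|\le N\rho/\delta$.

Suppose that $i\in G$ and that both $V_i$ and $q_i$ exceed $t_G$. Some candidate $v>t_G$ is accepted. So the increment of $r$ from adding $i$ to $\{j\ne i:V_j\ge v\}$ is less than one. This set lies in $T^G\setminus\{i\}$, and submodularity gives
$$r(T^G)-r(T^G\setminus\{i\})<1.$$
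If $i\notin S_G$, formula (2) would make this difference at least one. Hence $i\in D$.

Given the covariates, $V_i>t_G$ has probability at least $\beta-\eta_i$. By independence,
$$\beta\,\mathbb P(q_i>t_{G(i)})\le\mathbb P(i\in D)+\mathbb E\eta_i.$$
Also, $c_i<\beta-\eta_i$ implies $q_i>t_{G(i)}$. We conclude that
$$\frac1N\sum_i\mathbb P(\alpha-c_i-\eta_i>\delta)\le\frac{4\rho}{\alpha\delta}.$$
By monotonicity the left side is at most $8\rho/(\alpha\delta)$ for all $\delta\le\alpha$, and it vanishes for $\delta>\alpha$. Bound it by one for $\delta\le\rho$ and integrate. This gives
$$\frac1N\sum_i\mathbb E(\alpha-c_i)_+\le2\rho+\frac{8\rho}\alpha\log\frac1\rho,$$
which proves the theorem. ∎

## E Proof of Theorem 5.4: spectral bounds

Because $W$ is symmetric and stochastic, every vector $u$ satisfies
$$\big((I-W)u\big)(S)=\sum_{i\in S,\ j\notin S}W_{ij}(u_i-u_j).\tag{6}$$

**(i)** We have $\mathbb E\,\xi(T^\star)=\sigma^2N$ and $\mathbb E\operatorname{cut}(T^\star)\le\sigma^2N$, where expectations in this section are given $W$. The choices $S=T^\star$ and $S=\varnothing$ give the lower bound.

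The difference $\xi_i-\xi_j$ equals one if $i\in T^\star$ and $j\notin T^\star$, and is at most zero otherwise. By (6),
$$\xi(S)-\lambda\operatorname{cut}(S)\le(1-\lambda)_+\operatorname{cut}(T^\star)+\sum_i(W\xi)_i^+.$$
For any matrix $B$, the entries of $B\xi$ are centered, so Cauchy–Schwarz gives
$$\mathbb E\sum_i(B\xi)_i^+=\tfrac12\mathbb E\|B\xi\|_1\le\tfrac\sigma2\sqrt{N\operatorname{tr}BB^\top}.\tag{7}$$
Taking $B=W$ proves the upper bound.

**(ii)** Let $\Pi$ project onto the first $K$ eigenvectors. Put $z=(I-W)^{-1}(I-\Pi)W\xi$, with the inverse taken on the range of $I-\Pi$. Then $\xi=(I-W)(\xi+z)+\Pi W\xi$, and (6) gives
$$\xi(S)-\lambda\operatorname{cut}(S)\le\sum_{i<j}W_{ij}\big(|z_i-z_j|-\epsilon\big)_++\sum_i(\Pi W\xi)_i^+.$$
By (7), the second sum has expectation at most $\frac\sigma2\sqrt{NK}$. For the first, use $(|x|-\epsilon)_+\le x^2/(4\epsilon)$ and
$$\mathbb E\sum_{i<j}W_{ij}(z_i-z_j)^2=\mathbb E\,z^\top(I-W)z=\sigma^2\sum_{j>K}\frac{\theta_j^2}{1-\theta_j}.$$

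Now suppose all $W_{ij}\le1/m$. Any two rows of $W$ are then at squared distance at most $2/m$. So $z_i-z_j=\langle a,\xi\rangle$ with $\|a\|^2\le2/(\gamma^2m)$. Hoeffding's inequality gives
$$\mathbb E\big(|z_i-z_j|-\epsilon\big)_+\le\int_\epsilon^\infty2e^{-t^2\gamma^2m}\,dt\le\frac{e^{-\epsilon^2\gamma^2m}}{\epsilon\gamma^2m}.$$
It remains to note that $\sum_{i<j}W_{ij}\le N/2$. ∎

## F Proof of Theorem 6.1: shifted grids

Distances are in the supremum norm, and $|A|$ is the volume of a region $A$. Let $\mathcal W_\infty$ denote the smallest possible maximal displacement in a coupling of two probability measures. Put
$$a_n=n^{-1/2}\ \ (d=1),\qquad a_n=(\log n)^{3/4}n^{-1/2}\ \ (d=2),\qquad a_n=(\log n/n)^{1/d}\ \ (d\ge3),$$
so that $m/m_d=(h/a_N)^d$. We use two published facts about the empirical measure $\mu_n$ of $n$ uniform points in $[0,1]^d$.

- **Upper matching bound.** $\mathcal W_\infty(\mu_n,\mathrm{Leb})=O_P(a_n)$. For $d=1$ this follows from the Dvoretzky–Kiefer–Wolfowitz inequality. For $d\ge2$, see Leighton and Shor (1989), Shor and Yukich (1991), and García Trillos and Slepčev (2015).
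- **Lower matching bound.** For $d=2$ there is $c>0$ such that $\mathbb P(\mathcal W_\infty(\mu_n,\mathrm{Leb})\ge ca_n)\to1$ along perfect squares $n$. Leighton and Shor (1989) state this for matching to a regular grid, which is within $n^{-1/2}$ of Lebesgue measure.

### F.1 Large leaves

Let $\mu$ and $\mu^\star$ be the empirical measures of all the covariates and of those in $T^\star$. There is a sequence $\epsilon_N\to0$ such that, with probability tending to one, both are within $\epsilon_Nh$ of Lebesgue measure. We work on this event. For each fixed $\eta>0$, both measures then give mass $(1+o(1))|B|$ to every box $B$ in the cube with sides at least $\eta h$, uniformly in $B$.

Let $\zeta=\mathbb 1_{T^\star}-|T^\star|/N$. We show that, uniformly in $S$,
$$(W\zeta)(S)\le o(1)\operatorname{cut}(S).\tag{8}$$

*Step 1: $\|W\zeta\|_\infty=o(1)$.* The leaf of a given point has a side shorter than $\eta h$ for at most a fraction $2d\eta$ of the translations. On every other leaf the mean of $\zeta$ is $o(1)$. Since $|\zeta_i|\le1$ and $\eta$ is arbitrary, the claim follows.

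*Step 2: rounding $S$.* Divide the cube into equal cells of side between $h/8$ and $h/4$. Each cell holds between $cm$ and $Cm$ points, and each leaf holds at most $Cm$, with constants depending only on $d$. Two points in the same cell or in face-adjacent cells share a leaf for at least a fraction $2^{-d}$ of the translations. Their weight is therefore at least $c/m$.

Mark the cells in which $S$ holds at least half of the points, and let $\bar S$ consist of all points in marked cells. Let $e$ count the faces between marked and unmarked cells. Each minority point of a cell contributes at least $c$ to the cut within that cell, and each such face contributes at least $cm$. Thus
$$|S\triangle\bar S|+me\le C\operatorname{cut}(S).\tag{9}$$

*Step 3: transport.* Put $f=W\mathbb 1_{\bar S}$. Then
$$(W\zeta)(\bar S)=\sum_i\zeta_if_i=|T^\star|\int f\,d(\mu^\star-\mu).$$
The difference $|f_i-f_j|$ is at most the fraction of translations separating $X_i$ from $X_j$, which is at most $d\|X_i-X_j\|/h$.

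Couple $\mu^\star$ and $\mu$ with displacement at most $2\epsilon_Nh$. Coupled values of $f$ differ by at most $2d\epsilon_N$. They are equal unless the point drawn from $\mu$ is within $3h$ of one of the $e$ faces, which has probability at most $Cme/N$. Hence $(W\zeta)(\bar S)\le C\epsilon_Nme$. Together with Step 1 and (9), this proves (8).

By (6) and (8), $\zeta(S)\le(1+o(1))\operatorname{cut}(S)\le\lambda\operatorname{cut}(S)$ for all $S$. Since $\xi=\zeta+|T^\star|/N-\alpha$, the nonnegative variable
$$Z=\max_S\{\xi(S)-\lambda\operatorname{cut}(S)\}-\big(|T^\star|-\alpha N\big)_+$$
is zero with probability tending to one.

Changing one $\xi_i$ changes $Z$ by at most one. So, writing $\mathbf X$ for the covariates, $\operatorname{Var}(Z\mid\mathbf X)\le N$ by the Efron–Stein inequality. Cauchy–Schwarz gives
$$\mathbb E[Z\mid\mathbf X]^2\le\mathbb P(Z>0\mid\mathbf X)\,\big(N+\mathbb E[Z\mid\mathbf X]^2\big).$$
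Hence $\mathbb E[Z\mid\mathbf X]=o_P(\sqrt N)$. Finally, $\mathbb E(|T^\star|-\alpha N)_+/\sqrt N\to\sigma/\sqrt{2\pi}$.

### F.2 Small leaves

For an order that starts with $T^\star$, the greedy vector satisfies $\|\varphi-\mathbb 1_{T^\star}\|_1=\operatorname{dist}(T^\star)$. By (3), any disjoint sets $S_1,S_2,\dots$, which may depend on $\xi$, satisfy
$$\operatorname{dist}(T^\star)\ge\sum_a\big(|\xi(S_a)|-\lambda\operatorname{cut}(S_a)\big).\tag{10}$$
We combine this with (5). We also use that $\operatorname{cut}(S)$ is at most the number of points of $S$ within distance $h$ of a point outside $S$.

**Dimension one.** Use $K$ equal intervals. Their cuts total $O_P(Km)=o_P(\sqrt N)$. The conditional expectation of $\sum_a|\xi(S_a)|$ is $(1+o_P(1))\,\sigma\sqrt{2KN/\pi}$. Since $K$ is arbitrary, the claim follows.

**Dimension at least three.** A given point has no other point within distance $h$ with probability at least $(1-(2h)^d)^N=N^{-o(1)}$. Moving one point changes the number of such isolated points by at most a constant. By the Efron–Stein and Chebyshev inequalities, there are at least $N^{3/4}$ of them with probability tending to one. Each contributes at least $\min(\alpha,1-\alpha)$ to (10).

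**Dimension two.** Divide the square into $J^2$ equal squares, with $J=\lceil N^{3/8}\rceil$, and put $\nu=N/J^2\sim N^{1/4}$. It suffices to show that, with probability tending to one, a given square $Q$ contains a set $S$ with
$$|\xi(S)|-\lambda\operatorname{cut}(S)\ge1.\tag{11}$$
Indeed, Markov's inequality, (5) and (10) then give $2N\Xi_\lambda\ge(1-o_P(1))N^{3/4}$.

Rescale $Q$ to the unit square. The mesh becomes $h'=\sqrt{m/\nu}=o(a_\nu)$. Divide $Q$ into cells of side $s$, where
$$h'\le s=o(a_\nu),\qquad\nu s^2/\log\nu\to\infty.$$
Let $n_1$ be the largest perfect square not exceeding the number of points of $T^\star$ in $Q$. Let $\mu_1$ be the empirical measure of the first $n_1$ of them. With probability tending to one, $n_1\ge\alpha\nu/2$, and every cell has $\mu_1$-mass at least $s^2/2$ and holds at most $2\nu s^2$ sample points.

For a union of cells $A$, let $A^j$ be its $js$-neighborhood in $Q$. We claim that for each fixed $\Lambda\ge1$, with probability tending to one, some such $A$ satisfies
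$$\mu_1(A)-|A|>\Lambda\,|A^1\setminus A|.\tag{12}$$
The argument follows the idea of Laczkovich (1992). Suppose no such set exists, and fix an integer $L\ge1152\Lambda$.

Take any union of cells $A$. Each point of $A^{2L}\setminus A^L$ is within $2Ls$ of a point at distance exactly $Ls/2$ from $A$. Its ball of radius $3Ls$ therefore contains a part of $A^L\setminus A$ of area at least $(Ls/4)^2$. By Fubini's theorem,
$$|A^{2L}\setminus A^L|\le576\,|A^L\setminus A|.$$
So some $j\in[L,2L)$ has $|A^{j+1}\setminus A^j|\le576|A^L\setminus A|/L$. Since (12) fails for $A^j$,
$$\mu_1(A)\le\mu_1(A^j)-\tfrac12|A^L\setminus A|\le|A^j|+\Big(\frac{576\Lambda}L-\frac12\Big)|A^L\setminus A|\le|A^{2L}|.$$
Hall's theorem for measures now gives $\mathcal W_\infty(\mu_1,\mathrm{Leb})\le(2L+1)s=o(a_\nu)$. By the lower matching bound this has vanishing probability, which proves the claim.

Choose $A$ satisfying (12) as a function of $\mu_1$. Let $e\ge1$ count the cell edges between $A$ and $Q\setminus A$, so that $|A^1\setminus A|\ge es^2/4$. Replacing $A$ by its complement if needed, we have
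$$|A|\le\tfrac12,\qquad\big|\mu_1(A)-|A|\big|>\Lambda es^2/4.$$

At most $8e$ edges of $A$ lie on the border of $Q$. To see this, suppose first that $A$ contains a full row. Then at least half of the columns meet both $A$ and its complement, so $e\ge1/(2s)$, while the border has $4/s$ edges. A full column is treated in the same way. Otherwise, every border edge of $A$ ends a row or column that contains one of the $e$ edges, so there are at most $2e$ of them.

The whole boundary of $A$ thus has at most $9e$ edges, each touching at most six cells. Consequently
$$|A|\le(9es/4)^2,\qquad\operatorname{cut}(S_A)\le108\,\nu es^2.$$
Now write
$$\xi(S_A)=\sum_{X_i\in Q}\xi_i\big(\mathbb 1\{X_i\in A\}-|A|\big)+|A|\,\xi(S_Q).$$
The $n_1$ selected points contribute at least $\sigma^2\Lambda\nu es^2/8$ to the sum in absolute value. Given $\xi$ and $S_Q$, the other points are uniform in $Q$ and independent of $A$. Their contribution and the last term are both
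$$O_P\big(\sqrt{\nu|A|}\big)=O_P(\sqrt\nu\,es)=o_P(\nu es^2).$$
Taking $\Lambda$ large in terms of $\alpha$ and $\lambda$ gives $|\xi(S_A)|-\lambda\operatorname{cut}(S_A)\ge\nu es^2\ge1$ with probability tending to one. This is (11). ∎
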